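# The Reuse Radius of Zeroth-Order Queries: Near-Tight Bounds for Gaussian-Smoothed Gradients in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Query reuse lets old function values contribute to the current gradient estimate. In the analysis of ZoAQ (Feng & Shu, 2026), a stored response supports accuracy $\epsilon$ until the iterate has moved about $\epsilon/L$. We determine how far this radius can be extended. The oracle returns exact values of an $L_f$-smooth function $F$ on $\mathbb R^d$. The target is the gradient of its $L$-smooth Gaussian smoothing $F_\mu$, with $\mu$ prescribed.

Our bounds match up to logarithmic factors when $d$ is large and $\epsilon$ is small enough for smoothing noise to dominate. For methods that use fresh Gaussian directions along a fixed path, with gradients of norm at most $L_f\mu\sqrt d$, the optimal radius is $\mu+\epsilon/L$, however the records are processed. For arbitrary queries it is $R=\mu\sqrt d+\epsilon/L$. The same radius governs optimization. If $F_\mu$ has initial gap $\Delta\gtrsim\epsilon R$ and $d$ exceeds $\Delta/(\epsilon R)$ by a logarithmic factor, finding an $\epsilon$-stationary point of $F_\mu$ takes $\widetilde\Theta\big(d^3L_f^2\mu^4\Delta/(\epsilon R)^3\big)$ evaluations.

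## 1 Introduction

A zeroth-order estimate based on Gaussian perturbations is noisy even when the oracle is exact. Pooling past responses reduces this noise, but those responses describe gradients at earlier iterates. Feng & Shu (2026) quantify the trade-off for ZoAQ. Their error certificate adds a sampling radius to $L$ times the mean distance travelled since acquisition. Balancing the two terms gives a buffer size that grows as the $2/3$ power of the query rate, and an error that decays as its cube root.

This certificate does not say whether the loss comes from the analysis, from uniform averaging, or from the oracle. Feng and Shu suggest reweighting the history as a next step. One could also change where the queries are placed. We determine the worst-case value of both changes.

The obstacle to a lower bound is that exact values can be very informative. An algorithm may place queries arbitrarily close together and cancel unwanted terms by high-order differences. We construct a smooth random function, called a *mask*, that Gaussian smoothing almost erases but that no adaptive design can cancel cheaply. The mask is drawn once and is part of the objective, so the oracle remains deterministic.

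Each tracking cost below has the form (cost of one estimate) $\times$ (1 + path length / reuse radius). Write $Q=d^2L_f^2\mu^2/\epsilon^2$ and $R=\mu\sqrt d+\epsilon/L$.

| Method | One estimate | Reuse radius | Status |
|---|---|---|---|
| ZoAQ certificate, confidence factors dropped | $dQ$ | $\epsilon/L$ | upper bound |
| Fresh directions, any processing | $Q$ | $\mu+\epsilon/L$ | near-tight, Theorem 5.2 |
| Arbitrary queries | $Q\,\mu^2d/R^2$ | $R$ | near-tight, Theorem 5.3 |

We make three contributions. Each lower bound needs smoothing noise to dominate and $d$ to exceed a logarithm of the problem parameters.

- **The limit of reweighting.** For $L\mu\le\epsilon\lesssim L_f\mu\sqrt d$, no weighting, pruning or allocation rule beats the cube-root law by more than logarithmic factors, once its variance constant is reduced by a factor $d$.
- **The limit of all query reuse.** We find the minimax tracking cost over all randomized algorithms, up to logarithmic factors. For $\epsilon\le L\mu$ and paths longer than $\mu\sqrt d$, it is about $\sqrt d$ times smaller than with fresh directions.
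- **The limit of optimization.** When $1\lesssim\Delta/(\epsilon R)$ and $d$ exceeds this ratio by a logarithmic factor, no optimizer avoids the tracking cost. For $\epsilon\lesssim L\mu\sqrt d$, the optimal count is $\widetilde\Theta(d^{3/2}L_f^2\mu\Delta/\epsilon^3)$.

## 2 Related Work and Positioning

**Gaussian smoothing and stored responses.** Nesterov & Spokoiny (2017) give the second-moment bound of order $d\|\nabla F\|^2+L_f^2\mu^2d^3$ that ZoAQ uses. ZoAR (Qiu et al., 2025) and ZoAQ pool such estimates across steps. Concentration arguments are known to save a factor $d$ in bounds of this type (Shamir, 2017; Akhavan et al., 2023). These works analyze particular estimators, whereas we ask what any estimator can achieve.

**Variance reduction.** Our upper bounds combine known devices. Recursive differences come from SPIDER (Fang et al., 2018) and were applied to smoothed objectives by Chen et al. (2023). Gaussian likelihood-ratio weights underlie ReSQue (Carmon et al., 2023). We also use the spherical estimator of Flaxman et al. (2005) and a running control variate as in SEGA (Hanzely et al., 2018). The main contribution here is the matching lower bounds.

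**Oracle lower bounds.** Hidden chains are the standard tool for stationarity (Carmon et al., 2020; Arjevani et al., 2023). The closest results are those of Zhang et al. (2026) and Xia & Yuan (2026), who prove joint bounds in dimension and accuracy for stochastic value oracles through Gaussian posterior arguments. Our chain shares the architecture of Xia and Yuan: one family of directions orders the stages, a second makes each stage costly, and a simulator hides later stages. For exact values they obtain $\Omega(dL\Delta/\epsilon^2)$ for the unsmoothed objective in high dimension. Their higher powers of $1/\epsilon$ require sample noise. We obtain powers $3$ and $6$ for $F_\mu$ from one fixed function.

**Schur products.** Vybíral (2019) proved that an $N\times N$ real correlation matrix satisfies $\Omega\circ\Omega\succeq\mathbf 1\mathbf 1^\top/N$. Khare (2019) sharpened this inequality, and Hinrichs et al. (2020) applied it to quadrature. We use a vector-valued form of the same argument to bound the information in adaptive queries.

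## 3 Problem Setup

### 3.1 Objectives and Scales

Fix $d\ge2$, $\mu>0$ and $0<L\le L_f$. Let $F_\mu(\theta)=\mathbb EF(\theta+\mu u)$ with $u\sim\mathcal N(0,I_d)$. As in Feng & Shu (2026), the class $\mathcal F$ consists of differentiable $F$ for which $\nabla F$ is $L_f$-Lipschitz and $\nabla F_\mu$ is $L$-Lipschitz. We impose both conditions globally.

Algorithms know these parameters and may be randomized and adaptive. A budget bounds the number of queries on every run. The letters $c,C$ denote positive universal constants.

For an accuracy $\epsilon>0$, define
$$
\rho=\mu\sqrt d,\qquad R_0=\mu+\frac\epsilon L,\qquad R=\rho+\frac\epsilon L,\qquad Q=\frac{dL_f^2\rho^2}{\epsilon^2},
$$
$$
S=\frac{L_f\rho^2}{\epsilon R},\qquad \Lambda=\frac{L_fR}{\epsilon},\qquad \lambda=1+\log\Lambda .
$$
Note that $\Lambda\ge\max\{1,S\}$. We say that smoothing noise dominates when $S\ge1$. This holds whenever $\epsilon\le\frac12\rho\sqrt{LL_f}$.

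### 3.2 Tracking and Fresh Directions

A path of length $P\ge0$ is a 1-Lipschitz map $\theta:[0,P]\to\mathbb R^d$. Write $h(t)=\nabla F_\mu(\theta(t))$.

**Definition 3.1 (Tracker).** An $\epsilon$-tracker returns estimates $g(t)$ with $\mathbb E\|g(t)-h(t)\|^2\le\epsilon^2$ for every $t$ and every admissible objective.

**Definition 3.2 (Fresh-Direction Method).** Such a method repeatedly chooses a time $t$ using its past data. A new independent $u\sim\mathcal N(0,I_d)$ is then drawn, and the method receives the record $\big(u,F(\theta(t)+\mu u),F(\theta(t)-\mu u)\big)$. Its estimates are arbitrary functions of its records.

Along a given path, this covers the ZoAQ estimator with any gate, buffer policy or weights. Our upper bounds are online. Our tracking lower bounds hold on the known *straight path* $\theta(t)=te_1$, even if all estimates are reported after the last query.

## 4 Trackers: Reweighting, Shared Directions, and Wide Probes

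For a function $H$, write the paired estimate as
$$
g[H](\theta,u)=\frac{H(\theta+\mu u)-H(\theta-\mu u)}{2\mu}\,u .
$$

### 4.1 Reweighting Stored Values

If $\epsilon\ge L\mu$, average $\lceil48Q\rceil$ paired estimates and hold the result for path length $\epsilon/(2L)$.

If $\epsilon<L\mu$, collect $\lceil CQ\rceil$ pairs of records at an anchor $\theta$ once per path length $\mu$. At the point $\theta+\mu a$, where $\|a\|\le1$, average
$$
\frac{F(\theta+\mu u)-F(\theta+\mu u')}{\mu}\,(u-a)\,e^{\langle a,u\rangle-\|a\|^2/2}. \tag{1}
$$
This estimator uses individual function values, whereas ZoAQ stores only their paired difference.

### 4.2 Shared Directions

For arbitrary queries, put $\ell=\epsilon/(8L)$. We compute an estimate $g_k$ at each knot $\theta_k=\theta(k\ell)$ and hold it until the next knot. Let $p(\theta)$ be the coordinate forward-difference gradient with step $\mu$, which costs $d+1$ evaluations.

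Suppose $\ell\le\rho$. Set $q=\lfloor\rho/\ell\rfloor$ and $m=\lceil144Q\rceil$.

1. If $q$ divides $k$, let $p=p(\theta_k)$. Take $g_k$ to be $p$ plus the average of $m$ independent copies of $g[F-\langle p,\cdot\rangle](\theta_k,u)$.
2. Otherwise take $g_k$ to be $g_{k-1}$ plus the average of $\lceil m/q\rceil$ independent copies of $g[F](\theta_k,u)-g[F](\theta_{k-1},u)$.

The second rule evaluates the same direction at two iterates, which Definition 3.2 does not permit.

### 4.3 Wide Probes

Suppose $\ell>\rho$. Let $e$ be uniform on the unit sphere and independent of $u$. Put $z=\ell e+\mu u$ and
$$
\tilde g[H](\theta)=\frac d{2\ell}\big(H(\theta+z)-H(\theta-z)\big)e .
$$
A round of size $m$ adds to the current estimate $p$ the average of $m$ independent copies of $\tilde g[F-\langle p,\cdot\rangle]$. Start from $p(\theta_0)$ and run $\lceil3\lambda\rceil$ rounds of size $12d$ at $\theta_0$. Then run one round of size $\lceil1000\,d(1+S^2)\rceil$ at every knot, including $\theta_0$.

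## 5 Theory: Information, Reuse Radii, and Stationarity

We first bound the information in exact values and then apply this bound to tracking and optimization. Appendices A–E contain the proofs.

### 5.1 A Smooth Mask Acts Like Independent Noise

Let $V$ be the span of the last $n=\lfloor d/2\rfloor$ coordinate vectors.

**Lemma 5.1 (Information per Exact Value).** *Let $s,\sigma>0$. For $j\le J$, let $v_j\sim\mathcal N(0,I_V/n)$, and let $W_j$ be a centered Gaussian field on $\mathbb R^d$ with covariance*
$$
\langle y,y'\rangle\,e^{-s^2\|y-y'\|^2/2},
$$
*all independent. Suppose an algorithm makes at most $N$ adaptive queries $(j,y)$ and receives $\langle v_j,y\rangle+\sigma W_j(y)$ exactly. Its transcript $\mathcal T$ satisfies*
$$
I(v_1,\dots,v_J;\mathcal T)\le\frac N{2n\sigma^2}.
$$

This is also the usual bound for unit-norm queries with independent Gaussian noise of variance $\sigma^2$. Clustering the queries therefore cannot beat that bound, although $W_j$ is infinitely differentiable.

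### 5.2 Fresh Directions Limit the Value of Reweighting

**Theorem 5.2 (Fresh-Direction Tracking).** *Let $\epsilon\le cL_f\rho$, and admit only $F\in\mathcal F$ with $\|h(t)\|\le L_f\rho$ along the path. Put*
$$
N_0=Q\,(1+P/R_0),\qquad \lambda_0=\log(N_0L_f/L).
$$
*(a) On any path that does not depend on the records, Section 4.1 gives an $\epsilon$-tracker with at most $CN_0$ records.*

*(b) If $d\ge C\lambda_0$, every fresh-direction $\epsilon$-tracker for the straight path needs at least $cN_0/\lambda_0^3$ records.*

Consider a long path with steps of length $\alpha$ and $K$ records per step. For $\epsilon\ge L\mu$, the theorem gives, up to logarithmic factors,
$$
\epsilon\asymp\Big(\frac{a^2L\alpha}{K}\Big)^{1/3},\qquad Q\asymp\Big(\frac{aK}{L\alpha}\Big)^{2/3},\qquad a=dL_f\mu .
$$
The second formula is the capacity law of Feng and Shu with a smaller noise constant. In this range their exponent is forced by the records, and plain averaging attains it. Reweighting changes the order only when $\epsilon<L\mu$.

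### 5.3 Arbitrary Queries Extend the Radius to $\mu\sqrt d$

**Theorem 5.3 (Minimax Tracking).**

*(a) Sections 4.2–4.3 give an $\epsilon$-tracker for $\mathcal F$ with at most*
$$
Cd\big[(1+S^2)(1+P/R)+\lambda\big]
$$
*evaluations. The path may depend on earlier estimates.*

*(b) If $S\ge1$ and $d\ge C\big(\lambda+\log(1+P/R)\big)$, every $\epsilon$-tracker for $\mathcal F$ on the straight path needs at least*
$$
c\,dS^2(1+P/R)/\lambda^3
$$
*evaluations.*

For $P=0$ and $\epsilon\le L\rho/2$, the cost is $Q$ up to logarithmic factors. Thus Monte Carlo with a control variate is near-optimal at a single point. Along a path, shared directions extend one such estimate across the full length $\mu\sqrt d$ of a typical perturbation, at comparable additional cost.

### 5.4 Optimization Must Pay the Tracking Cost

An optimizer need not estimate every gradient on its path, so a separate lower bound is required. Suppose $F\in\mathcal F$ and $F_\mu(0)-\inf F_\mu\le\Delta$. The task is to return $\hat\theta$ with $\|\nabla F_\mu(\hat\theta)\|\le\epsilon$ with probability at least $2/3$.

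**Theorem 5.4 (Stationarity of the Smoothed Objective).**

*(a) The task can be solved with $Cd\big[(1+S^2)\big(1+\frac\Delta{\epsilon R}\big)+\lambda\big]$ evaluations.*

*(b) Suppose $S\ge1$, $\Delta\ge C\epsilon R$ and $d\ge C\frac{\Delta}{\epsilon R}(\lambda+\log d)$. Every randomized algorithm, with unrestricted queries and output, needs at least*
$$
\frac c{\lambda^3}\cdot\frac{dS^2\Delta}{\epsilon R}
$$
*exact evaluations.*

Under the conditions of (b), the complexity is therefore, up to a factor $C\lambda^4$,
$$
\frac{d^{3/2}L_f^2\mu\Delta}{\epsilon^3}\quad\text{if }\epsilon\le L\rho,
\qquad\qquad
\frac{d^3L_f^2\mu^4L^3\Delta}{\epsilon^6}\quad\text{if }\epsilon\ge L\rho .
$$
The dimension condition holds for all large $d$ when $L,L_f,\rho,\Delta,\epsilon$ are fixed. For comparison, combining the ZoAQ certificate with its descent bound gives order $d^3L_f^2\mu^2L\Delta/\epsilon^4$ before confidence factors.

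## 6 Conclusion

In the high-dimensional regimes above, the stored-response bound can be improved in three ways. A sharper variance bound saves a factor $d$. Reweighting extends the reuse radius to $\mu+\epsilon/L$. Changing the queries extends it to $\mu\sqrt d+\epsilon/L$, and also makes each estimate cheaper when $\epsilon/L$ is the larger term. Only logarithmic improvements remain after these changes.

## A Preliminaries

We use the following textbook facts.

**(P1) Poincaré and Maurey–Pisier inequalities.** For standard Gaussian $u$, $\operatorname{Var}\varphi(u)\le\mathbb E\|\nabla\varphi(u)\|^2$. On the unit sphere the same inequality holds with constant $1/(d-1)$. For an independent Gaussian copy $u'$, $\mathbb E|\varphi(u)-\varphi(u')|^4\le C\,\mathbb E\|\nabla\varphi(u)\|^4$.

**(P2) Concentration.** A $\chi^2_m$ variable lies in $[3m/4,5m/4]$ with probability at least $1-2e^{-cm}$. Also $\mathbb P(\|u\|\ge3\sqrt d)\le e^{-2d}$. A uniform unit vector $w$ in an $m$-dimensional subspace satisfies $\mathbb P(\langle w,x\rangle>1)\le e^{-m/(2\|x\|^2)}$.

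**(P3) Dudley and Borell–TIS inequalities.** Let a continuous centered Gaussian process $X$ have variance at most 1. Suppose its $L^2$ covering numbers are at most $(a/t)^m$ for $0<t\le1$, where $a\ge e$. Then $\sup|X|\le C\sqrt{m\log a}$ with probability at least $1-e^{-m}$.

**(P4) Information inequalities.**

- For any reference law $\mathbb P_0$, $I(v;\mathcal T)\le\mathbb E\,\mathrm{KL}(\mathbb P_v\|\mathbb P_0)$.
- If $v$ is centered isotropic Gaussian in dimension $m$ and $\mathbb E\|\hat v(\mathcal T)-v\|^2\le\frac12\mathbb E\|v\|^2$, then $I(v;\mathcal T)\ge\frac m2\log2$.
- (Fano) An event of probability at most $\pi<1$ under the product of the marginals has joint probability at most $(I(v;\mathcal T)+\log2)/\log(1/\pi)$.

## B Upper Bounds

### B.1 Moment Bounds

Because $\nabla F$ is $L_f$-Lipschitz,
$$
\mathbb E\|\nabla F(\theta+\mu u)-\nabla F_\mu(\theta)\|^2\le\mathbb E\|\nabla F(\theta+\mu u)-\nabla F(\theta)\|^2\le L_f^2\rho^2. \tag{2}
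$$
Also $\|p(\theta)-\nabla F(\theta)\|\le L_f\rho/2$, so
$$
\|\nabla F_\mu(\theta)-p(\theta)\|^2\le\mathbb E\|\nabla F(\theta+\mu u)-p(\theta)\|^2\le3L_f^2\rho^2. \tag{3}
$$

**Lemma B.1 (Paired and Wide Estimates).**

*(i) If $\nabla H$ is Lipschitz, then $g[H]$ has mean $\nabla H_\mu(\theta)$ and $\mathbb E\|g[H]\|^2\le6d\,\mathbb E\|\nabla H(\theta+\mu u)\|^2$.*

*(ii) Let $H=F-\langle p,\cdot\rangle$, $\ell\ge\rho$ and $\eta=\|\nabla H_\mu(\theta)\|+L\ell$. The mean of $\tilde g[H]$ is within $L\ell$ of $\nabla H_\mu(\theta)$, and $\mathbb E\|\tilde g[H]\|^2\le3d\eta^2+dL_f^2\rho^4/\ell^2$.*

*Proof.* (i) The mean is Stein's identity. Write $g[H]=\varphi(u)u$. The function $\varphi$ is odd, and $\mathbb E\|\nabla\varphi\|^2\le\mathbb E\|\nabla H(\theta+\mu u)\|^2$. Gaussian integration by parts gives
$$
\mathbb E\varphi^2\|u\|^2=d\,\mathbb E\varphi^2+2\,\mathbb E\varphi\langle u,\nabla\varphi\rangle\le d\,\mathbb E\varphi^2+\tfrac12\mathbb E\varphi^2\|u\|^2+2\,\mathbb E\|\nabla\varphi\|^2 .
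$$
Rearrange, apply (P1), and use $2d+4\le6d$.

(ii) By the divergence theorem, the mean is the average of $\nabla H_\mu$ over the ball of radius $\ell$ around $\theta$. Since $z$ is symmetric, the second moment is at most $(d/\ell)^2\operatorname{Var}H(\theta+z)$. Conditioning on $e$ and using (P1) and (2) gives
$$
\operatorname{Var}H(\theta+z)\le\frac{\ell^2\eta^2}{d-1}+\mu^2(\eta^2+L_f^2\rho^2).
$$
Now use $d\mu^2=\rho^2\le\ell^2$. ∎

### B.2 Proof of Theorem 5.2(a)

By Lemma B.1(i) and (2), a paired estimate has second moment at most $12dL_f^2\rho^2$. When $\epsilon\ge L\mu$, sampling and movement thus each contribute at most $\epsilon/2$ to the root-mean-square error.

Now let $\epsilon<L\mu$. Shifting $u$ by $a$ shows that (1) has mean $\nabla F_\mu(\theta+\mu a)$. We have $\|\nabla F(\theta+\mu u)\|\le2L_f\rho+L_f\mu\|u\|$, so by (P1) the quotient in (1) has fourth moment at most $CL_f^4\rho^4$. The remaining factor has fourth moment $e^{6\|a\|^2}\mathbb E\|u+3a\|^4\le Cd^2$. By Cauchy–Schwarz, (1) has second moment at most $CdL_f^2\rho^2$.

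In both cases a batch of $CQ$ records lasts for path length at least $R_0/4$. ∎

### B.3 Proof of Theorem 5.3(a)

Let $h_k=\nabla F_\mu(\theta_k)$. Holding an estimate between knots adds at most $\epsilon/8$ to its error. It therefore suffices to prove $\mathbb E\|g_k-h_k\|^2\le\epsilon^2/4$. New directions are drawn after $\theta_k$ is chosen, so Lemma B.1 applies conditionally on the past.

*Case $\ell\le\rho$.* By (3), a refresh has mean-square error at most $18dL_f^2\rho^2/m\le\epsilon^2/8$. For the other knots, apply Lemma B.1(i) to $H=F(\cdot+\theta_k-\theta_{k-1})-F$, whose gradient has norm at most $L_f\ell$. The error increments are martingale differences. Between refreshes their variances sum to at most $6dL_f^2\ell^2q^2/m\le\epsilon^2/24$.

Here $q\le m$ and $d\le m$, so each epoch costs at most $Cm$ evaluations. There are at most $1+2P/\rho$ epochs. Since $\rho\le R\le9\rho$, the total is at most $CdS^2(1+P/R)$.

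*Case $\ell>\rho$.* Now $8\ell\le R\le9\ell$, so $L_f\rho^2/\ell\le9\epsilon S$. By Lemma B.1(ii), a round of size $m$ turns mean-square error $x$ into at most
$$
\frac{\epsilon^2}{64}+\frac dm\big(6x+81\epsilon^2(1+S^2)\big).
$$
For $m=12d$ this is at most $x/2+7\epsilon^2(1+S^2)$. Initially $x\le3\Lambda^2\epsilon^2$ by (3), so the initial rounds give $x\le15\epsilon^2(1+S^2)$. A full round reduces any such error below $\epsilon^2/4$. At the next knot the incoming error is at most $\epsilon^2$, which closes the induction. Counting the rounds gives the stated cost. ∎

### B.4 Proof of Theorem 5.4(a)

Run the tracker at accuracy $\epsilon'=\epsilon/10$, with $\ell=\epsilon'/(8L)$ and $\theta_{k+1}=\theta_k-\ell g_k/\|g_k\|$. Use any unit direction if $g_k=0$. Smoothness gives
$$
F_\mu(\theta_{k+1})\le F_\mu(\theta_k)-\ell\|h_k\|+2\ell\|g_k-h_k\|+L\ell^2/2 .
$$
Over $\lceil\Delta/(\ell\epsilon')\rceil$ steps, the average of $\mathbb E\|h_k\|$ is therefore at most $3\epsilon'$. By Markov's inequality, a uniformly chosen iterate succeeds with probability at least $0.7$. The tracked path has length at most $10\Delta/\epsilon$. Replacing $\epsilon$ by $\epsilon'$ changes $R$, $S$ and $\lambda$ only by constant factors. ∎

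## C Masks and Information

### C.1 A Trace Inequality

**Lemma C.1 (Vector-Valued Schur Bound).** *Let $Y$ have rows $y_1,\dots,y_N$, and let $\Omega$ be a real correlation matrix. If $K=(YY^\top)\circ\Omega\circ\Omega$ is invertible, then $\operatorname{tr}(Y^\top K^{-1}Y)\le N$.*

*Proof.* Call the trace $\tau$. Write $\Omega_{ij}=\langle\xi_i,\xi_j\rangle$ with unit vectors $\xi_i$, and let $b_i$ be the rows of $K^{-1}Y$. The matrix
$$
X=\sum_{i=1}^N(b_i\otimes\xi_i)(y_i\otimes\xi_i)^\top
$$
has rank at most $N$, and
$$
\operatorname{tr}X=\sum_i\langle b_i,y_i\rangle=\tau,\qquad \|X\|_F^2=\sum_{i,j}\langle b_i,b_j\rangle K_{ij}=\tau .
$$
The inequality $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$ gives $\tau\le N$. ∎

*Proof of Lemma 5.1.* Condition on the algorithm's seed. Discard repeated queries and queries at $0$, whose answers are known. Let the rows of $Y_j$ be the remaining points with index $j$, and let $K_j$ be their kernel matrix.

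The matrix $K_j$ is positive definite, because it is the Schur product of a positive definite Gaussian kernel matrix and a Gram matrix with positive diagonal. It has the form in Lemma C.1, with $\Omega_{ik}=e^{-s^2\|y_i-y_k\|^2/4}$.

Each query is determined by earlier answers. Multiplying the successive conditional densities shows that the likelihood is the product of the $\mathcal N(Y_jv_j,\sigma^2K_j)$ densities at the realized design. The posterior is therefore Gaussian, with block precisions $nI_V+\sigma^{-2}\Pi Y_j^\top K_j^{-1}Y_j\Pi$, where $\Pi$ projects onto $V$. Subtracting its expected entropy from the prior entropy gives
$$
I=\frac12\,\mathbb E\sum_j\log\det\Big(I_V+\frac{\Pi Y_j^\top K_j^{-1}Y_j\Pi}{n\sigma^2}\Big)\le\frac{\mathbb E\sum_j\operatorname{tr}(Y_j^\top K_j^{-1}Y_j)}{2n\sigma^2}\le\frac N{2n\sigma^2}.\qquad∎
$$

### C.2 Smoothing Erases the Mask

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. Let $M\ge1$ be the universal constant chosen in Lemma E.1, and put $\zeta(y)=\chi(\|y\|^2/M^2)$. Derivative norms are operator norms.

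**Lemma C.2 (Mask Regularity).** *Let $0<\varrho\le1$, $1\le\kappa\le d/8$ and $A>0$. For a small universal $c_0\le1$, set*
$$
\nu=\frac{\varrho}{\sqrt d},\qquad s^2=\frac{8\kappa}{\varrho^2},\qquad \sigma=\frac{c_0A}{s^2\sqrt{d\log(es)}} .
$$
*Let $W$ be centered Gaussian with covariance $k_0(y,y')e^{-s^2\|y-y'\|^2/2}$, where $k_0=\langle y,y'\rangle$ or $k_0=1$. With probability at least $1-6e^{-d}$, the mask $U=\sigma\zeta W$ satisfies, for $k=0,1,2$ and all $y$,*
$$
\|\nabla^kU(y)\|\le A,\qquad \|\nabla^kU_\nu(y)\|\le Ae^{-\kappa},
$$
*and $\|\nabla^kU_\nu(y)\|\le Ae^{-2d}$ when $\|y\|\ge5M$.*

*Proof.* The covariance is smooth, so $W$ has a smooth version. Unit directional derivatives of $\zeta(y)\zeta(y')k_0(y,y')$ up to order six are bounded by $C$. A derivative of order $m\le6$ of the Gaussian factor is bounded by $Cs^me^{-s^2\|y-y'\|^2/4}$.

Hence, for $k\le3$, any $k$th unit directional derivative of $\zeta W$ has covariance bounded in absolute value by $Cs^{2k}e^{-s^2\|y-y'\|^2/4}$. Average this bound at $y+\nu u$ and $y+\nu u'$, with $u,u'$ independent. The same derivative of $(\zeta W)_\nu$ then has variance at most
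$$
Cs^{2k}(1+s^2\nu^2)^{-d/2}\le Cs^{2k}e^{-2\kappa},
$$
because $s^2\nu^2=8\kappa/d\le1$.

For $k\le2$, consider the processes
$$
s^{-k}\nabla^k(\zeta W)(y)[\xi,\dots,\xi]\qquad\text{and}\qquad e^\kappa s^{-k}\nabla^k(\zeta W)_\nu(y)[\xi,\dots,\xi],
$$
indexed by $\|y\|\le5M$ and $\|\xi\|=1$. Each has variance at most $C$ and $L^2$ increments at most $C(s\|y-y'\|+\|\xi-\xi'\|)$. Their covering numbers are at most $(Cs/t)^{2d}$. By (P3), all six processes are bounded by $C\sqrt{d\log(es)}$ with the stated probability. Since $s\ge1$, this proves the claims on the ball of radius $5M$.

Finally, $U$ vanishes outside the ball of radius $2M$. For $\|y\|\ge5M$, we get $\|\nabla^kU_\nu(y)\|\le A\,\mathbb P(\nu\|u\|\ge3M)\le Ae^{-2d}$. ∎

### C.3 Scaling to the Objective Class

Let $G$ satisfy $\|\nabla^2G\|\le C_G$ for a universal $C_G$, and set $b=200(C_G+1)$. Let $c_1,\dots,c_J$ be at mutual distance at least $10M$. Take independent masks $U_j=\sigma\zeta W_j$ with
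$$
k_0=\langle y,y'\rangle,\qquad \varrho=\rho/(bR),\qquad \kappa=\lambda+5,\qquad A=\Lambda .
$$
Define
$$
f=G+\sum_{j\le J}U_j(\cdot-c_j),\qquad F(\theta)=10\epsilon bR\,f\big(\theta/(bR)\big). \tag{4}
$$

**Lemma C.3 (Masked Instances).** *Suppose $S\ge1$ and $d\ge C(\lambda+\log J)$. Then*
$$
c\,dS^2/\lambda^3\le n^2\sigma^2\le d\Lambda^2. \tag{5}
$$
*If every mask satisfies the bounds of Lemma C.2, then $F\in\mathcal F$ and, with $x=\theta/(bR)$,*
$$
\Big\|\frac{\nabla F_\mu(\theta)}{10\epsilon}-\nabla G(x)\Big\|\le\frac1{100},\qquad \Big|\frac{F_\mu(\theta)}{10\epsilon bR}-G(x)\Big|\le\frac1{100}. \tag{6}
$$

*Proof.* We have $s^2=8\kappa b^2\Lambda/S$. Thus $\Lambda/s^2=S/(8\kappa b^2)$ and $\log(es)\le C\lambda$, which gives (5).

Smoothing $F$ at radius $\mu$ corresponds to smoothing $f$ at radius $\nu$. Any point is closer than $5M$ to at most one center. The smoothed masks together have derivatives of orders $0,1,2$ bounded by $\Lambda e^{-\kappa}+J\Lambda e^{-2d}\le1/200$. Both $\|\nabla G_\nu-\nabla G\|$ and $|G_\nu-G|$ are at most $C_G\varrho\le1/200$. This proves (6).

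The unsmoothed masks have disjoint supports. Therefore
$$
\|\nabla^2F\|\le\frac{10\epsilon}{bR}(C_G+\Lambda)\le L_f,\qquad \|\nabla^2F_\mu\|\le\frac{10\epsilon}{bR}(C_G+1)\le L.\qquad∎
$$

In all three lower bounds, the vectors $v_j\sim\mathcal N(0,I_V/n)$ are independent. Let $\mathcal E$ be the event that every mask satisfies Lemma C.2 and every $\|v_j\|^2$ lies in $[3/4,5/4]$. Then $\mathbb P(\mathcal E^c)\le CJe^{-cd}$, which the dimension conditions make smaller than any required constant.

We do not condition the prior on $\mathcal E$. On an inadmissible instance, the algorithm is stopped at its budget and its output is arbitrary.

## D Tracking Lower Bounds

### D.1 Proof of Theorem 5.3(b)

Take $J=1+\lfloor P/(10MbR)\rfloor$ and $c_j=10M(j-1)e_1$. Use (4) with
$$
G(x)=\sum_{j\le J}\zeta(x-c_j)\langle v_j,x-c_j\rangle .
$$
On $\mathcal E$, the Hessian of $G$ is universally bounded and $\nabla G(c_j)=v_j$. At the time $t_j$ when the path visits $bRc_j$, (6) gives
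$$
\|h(t_j)/(10\epsilon)-v_j\|\le1/100. \tag{7}
$$

Let $\hat v_j$ be the projection of $g(t_j)/(10\epsilon)$ onto the ball of radius 2 in $V$. The tracking guarantee yields $\mathbb E[\|\hat v_j-v_j\|^2;\mathcal E]\le0.11^2$. By Cauchy–Schwarz, an exceptional event of probability $\pi$ contributes at most $C\sqrt\pi$. Hence $\mathbb E\|\hat v_j-v_j\|^2\le1/2$ for every $j$, and (P4) gives
$$
I(v_1,\dots,v_J;\mathcal T)\ge\tfrac12Jn\log2. \tag{8}
$$

Each value of $F$ is a known multiple of one observation in Lemma 5.1. It follows that $N\ge Jn^2\sigma^2\log2$. Now apply (5) and $J\ge c(1+P/R)$. ∎

### D.2 Proof of Theorem 5.2(b)

We may assume that the record budget $N$ is at most $N_0$.

**Signal.** Put $J=1+\lfloor P/(4bR_0)\rfloor$, $c_j=4(j-1)e_1$, and
$$
G(x)=\sum_{j\le J}\chi\big((x_1-4(j-1))^2\big)\sin\langle v_j,x\rangle,\qquad F^{\rm sig}(\theta)=10\epsilon bR_0\,G\Big(\frac\theta{bR_0}\Big).
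$$
At most one summand is nonzero at any point. On $\mathcal E$, both $\|\nabla G\|$ and $\|\nabla^2G\|$ are at most a universal $C_G$. With $b=200(C_G+1)$, this gives $\|\nabla^2F^{\rm sig}\|\le L/2$.

Let $\nu_0=\mu/(bR_0)\le1/b$. When $|\nu_0u_1|\le1$, we have $\nabla G(c_j+\nu_0u)=v_j\cos(\nu_0\langle v_j,u\rangle)$. The complementary event has probability at most $\nu_0^2$. Thus, on $\mathcal E$,
$$
\|\nabla G_{\nu_0}(c_j)-v_j\|\le(C_G+6)\nu_0^2\le1/200 .
$$

**Mask.** Let $\bar R=P+2\rho$. Take one mask $U$ with $k_0=1$, $\varrho=\rho/\bar R$, $\kappa=2\lambda_0+5$ and $A=L_f/2$. Set
$$
F(\theta)=F^{\rm sig}(\theta)+\bar R^2U(\theta/\bar R).
$$
Since $P\le N_0R_0$ and $1\le L_f\rho/\epsilon\le N_0$, we have $\bar R/\rho\le L_f\bar R/\epsilon\le4e^{2\lambda_0}$.

On $\mathcal E$, the added term has Hessian at most $L_f/2$. After smoothing, its Hessian is at most $L/2$ and its gradient is at most $\epsilon/20$. So $F\in\mathcal F$ and $\|h(t)\|\le C\epsilon\le L_f\rho$. Moreover, (7) holds at the points $bR_0c_j$.

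On the ball of radius $\bar R$, the added term has covariance
$$
\bar\sigma^2e^{-4\kappa\|\theta-\theta'\|^2/\rho^2},\qquad \bar\sigma^2=\bar R^4\sigma^2\ge\frac{cL_f^2\rho^4}{d\lambda_0^3}.
$$

**Information.** Let $u^\perp$ be the component of $u$ orthogonal to $e_1$. Call the $i$th direction *regular* if
$$
\|u_i\|\le2\sqrt d,\qquad \|u_i^\perp\|\ge\sqrt d/2,\qquad \|u_i^\perp\pm u_k^\perp\|\ge\sqrt d\quad\text{for all }k<i .
$$
Stop the experiment before answering the first irregular direction. By (P2), this happens with probability at most $CN_0^2e^{-cd}$, so (8) remains valid for the stopped transcript.

The answered points lie in the ball of radius $\bar R$ and are at mutual distance at least $\rho$. There are at most $2N_0$ of them, and $e^{-4\kappa}\le1/(4N_0)$. By Gershgorin's theorem, their kernel matrix satisfies $K\succeq\frac12\bar\sigma^2I$.

Let $\mathbf m$ list the values of $F^{\rm sig}$ at these points, and let $\mathbb P_0$ be the transcript law without the signal. Under $\mathbb P_v$ and $\mathbb P_0$, each answer is conditionally Gaussian with the same variance. The standardized mean differences are the entries of $T^{-1}\mathbf m$, where $K=TT^\top$ is the Cholesky factorization. The chain rule gives
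$$
\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\tfrac12\mathbb E_v[\mathbf m^\top K^{-1}\mathbf m]\le\bar\sigma^{-2}\,\mathbb E_v\|\mathbf m\|^2 .
$$

We have $|F^{\rm sig}(te_1\pm\mu u)|\le10\epsilon\mu|\langle v_j,u\rangle|$ for an index $j$ determined by $t$, $u_1$ and the sign. The fresh component $u^\perp$ is independent of that index and of the vectors $v_j$. Hence $\mathbb E_v\|\mathbf m\|^2\le200N\epsilon^2\mu^2\max_j\|v_j\|^2$.

Since $\log J\le d$, this maximum has expectation at most $C$. By (P4), $I\le CN\epsilon^2\mu^2/\bar\sigma^2$. Comparing with (8) yields
$$
N\ge\frac{cJd\,\bar\sigma^2}{\epsilon^2\mu^2}\ge\frac{cJQ}{\lambda_0^3}\ge\frac{cN_0}{\lambda_0^3}.\qquad∎
$$

## E Stationarity Lower Bound

### E.1 A Chain with Local Exits

The construction starts from $J$ hidden double wells. A local term opens the exit from the current well, and using that exit requires finding $v_j$.

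Put $Z=10M$. Let $\phi$ be the convolution of
$$
z\mapsto\begin{cases}z,&z\le2,\\4-z,&2\le z\le Z/2+2,\\z-Z,&Z/2+2\le z\le2Z,\\2z-3Z,&2Z\le z\le3Z,\\z,&z\ge3Z\end{cases}
$$
with an even smooth probability density supported in $[-1,1]$. Then $|\phi'|\le2$, and $\phi(z)=z$ outside $(1,3Z+1)$. For $t<Z/2-4$,
$$
|\phi(z)|\le t\quad\Longrightarrow\quad|z|\le t+4\ \text{ or }\ \phi(z)=z-Z. \tag{9}
$$
The function $\Phi(z)=\int_0^z(t-\phi(t))\,dt$ vanishes for $z\le1$. It and its first two derivatives are bounded in terms of $M$.

Fix smooth nondecreasing functions $\psi$ and $\beta$ as follows.

- $\psi$ equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$.
- $\beta$ equals 0 on $(-\infty,-2]$, has slope 3 on $[-1,5]$, and is constant on $[6,\infty)$.

These choices give
$$
\phi(z)-\beta'(z)\le-1\qquad\text{for }z\le Z/2. \tag{10}
$$

Let $w_1,\dots,w_J$ be a uniformly random orthonormal frame in $V^\perp$, independent of the $v_j$ and the masks. Write $z_i=\langle w_i,x\rangle$ and $a_i=\langle v_i,x\rangle$. Let $x_\perp$ be the component of $x$ orthogonal to all $w_i$. With $D=C_D\sqrt J$, define
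$$
\begin{aligned}
c_j&=Z\textstyle\sum_{i<j}w_i,\\
q_j(x)&=\|x_\perp\|^2+\textstyle\sum_{i<j}(z_i-Z)^2+z_j^2+\sum_{i>j}\phi(z_i)^2,\\
\Gamma_j(x)&=\chi(q_j/M^2)\,[a_j+\psi(a_j)\beta(z_j)],\\
B(x)&=\tfrac12\|x\|^2-\chi(\|x\|^2/D^2)\textstyle\sum_i\Phi(z_i),\\
G&=B-\textstyle\sum_j\Gamma_j .
\end{aligned}
$$

**Lemma E.1 (Chain Geometry).** *There are universal $M$ and $C_D$ such that, whenever all $\|v_j\|^2\in[3/4,5/4]$:*

1. *$\|\nabla^2G\|\le C_G$ and $G(0)-\inf G\le CJ$;*
2. *$\|\nabla G(x)\|\ge1/5$ if $\|x\|\ge D$ or $z_J\le1$.*

*Proof.* On the support of $\Gamma_j$ we have $q_j\le4M^2$, so $|z_j|\le2M$ and $|z_i-Z|\le2M$ for $i<j$. The supports are therefore disjoint.

On this support, $\|\nabla q_j\|\le4\sqrt{q_j}\le8M$ and $|a_j|\le\|v_j\|\|x_\perp\|\le4M$. Thus $\|\nabla\Gamma_j\|\le C_0$ for a constant $C_0$ that does not depend on $M$. Set $C_1=C_0+1$ and $M=2C_1+10$.

With $M$ fixed, $\Gamma_j$ and $\nabla^2\Gamma_j$ are universally bounded, because $(\phi^2)''$ is bounded. The term subtracted in $B$ has value at most $CJ$, gradient at most $C(\sqrt J+J/D)$, and Hessian at most $C(1+\sqrt J/D+J/D^2)$. For $C_D\ge1$ this proves part 1.

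Take $C_D$ large enough that $\|\nabla B\|>C_1$ whenever $\|x\|\ge D$. Since $|z-\phi(z)|\le C$, we may also require every set $\{q_j\le4M^2\}$ to lie in the ball of radius $D$. The same containment holds if any of the terms $\phi(z_i)$ are replaced by $z_i$.

For part 2, suppose $\|\nabla G(x)\|<1/5$. Then $\|\nabla B(x)\|\le C_1$, so $\|x\|<D$. In this ball $\nabla B=x_\perp+\sum_i\phi(z_i)w_i$, and hence
$$
\|x_\perp\|^2+\sum_i\phi(z_i)^2\le C_1^2 .
$$
Suppose also that $z_J\le1$. Then $|z_J|=|\phi(z_J)|\le C_1$, so there is a first index $j$ with $|z_j|\le C_1+4$. By (9), $\phi(z_i)=z_i-Z$ for all $i<j$. Consequently $q_j\le C_1^2+(C_1+4)^2<M^2$, and near $x$,
$$
G=B-a_j-\psi(a_j)\beta(z_j).
$$
If $a_j\le1/2$, then
$$
\langle\nabla G,v_j\rangle=a_j-\|v_j\|^2\big(1+\psi'(a_j)\beta(z_j)\big)\le-1/4 .
$$
If $a_j>1/2$, then (10) gives $\langle\nabla G,w_j\rangle=\phi(z_j)-\beta'(z_j)\le-1$. Both cases contradict $\|\nabla G(x)\|<1/5$. ∎

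### E.2 Proof of Theorem 5.4(b)

Use (4) with this $G$ and $J=\lfloor c\Delta/(\epsilon R)\rfloor$. The hypotheses allow $4\le J\le d/4$. On $\mathcal E$, Lemmas C.3 and E.1 show that $F\in\mathcal F$ and that $F_\mu$ has gap at most $\Delta$.

Set $\gamma=1/(128M^2)$ and $N_1=\lfloor\gamma n^2\sigma^2/40\rfloor$. Treat the output as one more query, and suppose the budget satisfies
$$
N+1\le J(N_1+1)/2. \tag{11}
$$
We work in the coordinates $x=\theta/(bR)$ and show that the algorithm fails.

**Simulation.** Say that $x$ *solves stage $j$* if $\|x-c_j\|\le2M$ and $a_j>1/4$. No point solves two stages. Obtain $f^{(j)}$ from $f$ by three changes:

- For $i\ge j$, delete $\Phi(z_i)$ and replace $\phi(z_i)$ by $z_i$.
- For $k>j$, delete $\Gamma_k$ and $U_k$.
- Delete $\psi(a_j)\beta(z_j)$ from $\Gamma_j$.

The identity $\|x_\perp\|^2+\sum_{i\ge j}z_i^2=\|x\|^2-\sum_{i<j}z_i^2$ removes all dependence on $w_j,\dots,w_J$. Writing $y=x-c_j$, we obtain
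$$
f^{(j)}(x)=\big(\text{a function determined by }(w_i,v_i,W_i)_{i<j}\big)-\zeta(y)\big[\langle v_j,y\rangle-\sigma W_j(y)\big]. \tag{12}
$$

If $\|x\|>2D$, both $f(x)$ and $f^{(j)}(x)$ equal $\|x\|^2/2$. They also agree if $z_i\le1$ for all $i\ge j$ and $x$ does not solve stage $j$.

The simulator keeps a counter, initially 1. It increments the counter when a query solves the current stage. It then answers with $f^{(j)}$ for the updated counter $j$, or stops if the counter exceeds $J$.

**Later stages stay hidden.** Call a query a *leak* if $\|x\|\le2D$ and $z_i>1$ for some $i$ at least as large as the updated counter. Until a leak or a stop, the simulated and true runs coincide.

Fix a query number and an index $i$. Consider the event that the updated counter is at most $i$. This event, and the query on it, are determined by the seed, all pairs $(v_k,W_k)$, and $w_1,\dots,w_{i-1}$. Given these, $w_i$ is a uniform unit vector in a subspace of dimension at least $d/4$. By (P2),
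$$
\mathbb P(\text{some leak})\le(N+1)J\,e^{-d/(32D^2)}\le1/100 .
$$
The last inequality uses (5), (11) and the dimension condition.

**Each stage is costly.** Call a stage *short* if it is solved within its first $N_1$ queries. If $N_1=0$, no stage is short.

Otherwise, condition on the seed, the whole frame, and $(v_i,W_i)_{i<j}$. These determine whether stage $j$ is reached and the run up to its start. They also determine the answer to the query that solves stage $j-1$, since that query lies outside the support of $\zeta(\cdot-c_j)$. The pair $(v_j,W_j)$ still has its prior law.

Answer the next $N_1$ queries with $f^{(j)}$, whether or not the stage is solved. This agrees with the simulator until the first solving query is made. By (12) and Lemma 5.1, these queries and answers carry information at most $N_1/(2n\sigma^2)$ about $v_j$.

If $v_j$ were independent of the queries, each query with $\|x-c_j\|\le2M$ would have Gaussian $a_j$ with variance at most $4M^2/n$. The stage would then be solved with probability at most $N_1e^{-\gamma n}\le e^{-\gamma n/2}$. Fano's inequality gives
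$$
\mathbb P(\text{stage }j\text{ is short})\le\frac{N_1}{\gamma n^2\sigma^2}+\frac{2\log2}{\gamma n}\le\frac1{20}.
$$

**Accounting.** Under (11), solving all stages requires at least $J/2$ short stages. By Markov's inequality, this has probability at most $1/10$.

So with probability at least $4/5$, the event $\mathcal E$ holds, no leak occurs, and the counter ends at most $J$. The true output then satisfies $\|x\|>2D$ or $z_J\le1$. Lemma E.1 and (6) give
$$
\|\nabla F_\mu(\hat\theta)\|\ge10\epsilon\Big(\frac15-\frac1{100}\Big)>\epsilon .
$$
By averaging, the algorithm fails with probability at least $4/5$ on some fixed admissible objective.

A successful algorithm must therefore violate (11). Since $J\ge4$, this forces $N\ge J(N_1+1)/4\ge cJn^2\sigma^2$, and (5) completes the proof. ∎

## F Limitations and Future Directions

The results concern $F_\mu$ at a prescribed radius, and $\Delta$ is the gap of $F_\mu$. If only stationarity of $F$ matters and $\mu$ may be taken arbitrarily small, the smoothing cost disappears. Our tracking criterion is mean-square error, so the tracking theorems do not address the weak alignment obtainable from a few directions.

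The upper and lower bounds differ by logarithmic factors. Theorem 5.2 assumes bounded gradients, and its upper bound assumes a path independent of the records. The tracking lower bounds need only logarithmic dimension, but Theorem 5.4(b) needs the dimension to exceed the number of stages. Whether its rate persists for much longer chains remains open.
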